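\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Radial Subgradient Convergence from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grimmer's radial subgradient method minimizes a lower-semicontinuous convex
function, which need not be Lipschitz, starting from an interior point of its
domain. Earlier analyses begin by proving that a transformed objective is convex
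and Lipschitz. We give a short, self-contained proof of the same guarantees,
with the same constants, that omits this stage. Directly from the definitions,
each subgradient satisfies an inequality in which a scalar parameter ranges over
an interval. One endpoint bounds the norm of the subgradient, and the other
measures the progress it makes. Expanding a square completes the proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R\cup\{\infty\}$ be convex and lower-semicontinuous, and suppose
we wish to minimize it from a given interior point $x_0$ of its domain. After
translating the variable and subtracting a constant, we may take $x_0=0$ and
$f(0)<0$. Write $f^*=\inf f$, allowing the value $-\infty$.

Renegar \cite{Renegar} showed that subgradient steps and line searches suffice
for this problem, with no projections and no Lipschitz constant for $f$. Grimmer
\cite{Grimmer} then found a simpler algorithm with stronger guarantees. Our
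purpose is to simplify the proof of those guarantees. The algorithm, reproduced
as Algorithm~\ref{alg:radial}, uses step sizes $\alpha_i>0$ and the following
functions.

\begin{definition}[\cite{Grimmer}]\label{def:gamma}
For a level $z<0$, the \emph{radial reformulation} of $f$ is
\[
\gamma_z(x)=\inf\{\gamma>0\mid \gamma f(x/\gamma)\le z\}.
\]
\end{definition}

\begin{algorithm}[ht]
\caption{The Radial Subgradient Method of \cite{Grimmer}}
\label{alg:radial}
\begin{algorithmic}[1]
\STATE $(x_0,z_0)=(0,f(0))$
\FOR{$i=0,1,\dots$}
\STATE choose any $\zeta_i\in\partial\gamma_{z_i}(x_i)$ and put
       $\tilde x_{i+1}=x_i-\alpha_i\zeta_i$
\STATE \textbf{if} $\gamma_{z_i}(\tilde x_{i+1})=0$ \textbf{then} stop
\STATE $(x_{i+1},z_{i+1})=(\tilde x_{i+1},z_i)/\gamma_{z_i}(\tilde x_{i+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If iteration $i$ stops in line 4, then $f$ is unbounded below on the ray
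$\{s\tilde x_{i+1}\mid s>0\}$ (Lemma~\ref{lem:iterates}), and we say that this
iteration \emph{certifies unboundedness}. Distances are measured in the norm
$\norm{\cdot}$ of the inner product $\langle\cdot,\cdot\rangle$. The bounds
involve the radius
\[
R=\sup\{r\mid f(x)\le 0\text{ whenever }\norm{x}\le r\},
\]
with $1/R=0$ if $R=\infty$. The main theorem covers arbitrary step sizes.

\begin{theorem}[{\cite[Theorem 1.2]{Grimmer}}]\label{thm:general}
Let $\hat f<0$ be a value taken by $f$, let $\hat X=\{x\mid f(x)=\hat f\}$, and
let $k\ge0$. Unless one of the iterations $0,\dots,k$ of
Algorithm~\ref{alg:radial} certifies unboundedness,
\begin{equation}\label{eq:main}
\min_{i\le k}\frac{f(x_i)-\hat f}{-f(x_i)}\le
\frac{\dist(x_0,\hat X)^2+R^{-2}\sum_{j=0}^k\alpha_j^2(\hat f/z_j)^2}
     {2\sum_{j=0}^k\alpha_j\hat f/z_j}.
\end{equation}
\end{theorem}

\begin{corollary}[{\cite[Corollary 1.3]{Grimmer}}]\label{cor:summable}
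Take $\alpha_i=-z_i\beta_i$, where $\beta_i>0$, $\sum_i\beta_i=\infty$ and
$\sum_i\beta_i^2<\infty$. Unless some iteration certifies unboundedness,
$\min_{i\le k}f(x_i)\to f^*$ as $k\to\infty$.
\end{corollary}

Explicit rates are available when the step sizes use a target accuracy or the
optimal value.

\begin{theorem}[{\cite[Theorem 1.4]{Grimmer}}]\label{thm:eps}
Let $\hat f$ and $\hat X$ be as in Theorem~\ref{thm:general}, let $\epsilon>0$,
and take $\alpha_i=\epsilon/(2\norm{\zeta_i}^2)$. There is an iteration
\[
i\le\left\lceil\frac{4\dist(x_0,\hat X)^2}{3R^2\epsilon^2}\right\rceil
\quad\text{that certifies unboundedness or satisfies}\quad
\frac{f(x_i)-\hat f}{-\hat f}\le\epsilon.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.5]{Grimmer}}]\label{thm:polyak}
Assume that the set $X^*$ of minimizers of $f$ is nonempty, and take
$\alpha_i=(z_i-f^*)/(-f^*\norm{\zeta_i}^2)$. For each $\epsilon>0$ there is an
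iteration
\[
i\le\left\lceil\frac{\dist(x_0,X^*)^2}{R^2\epsilon^2}\right\rceil
\quad\text{that satisfies}\quad
\frac{f(x_i)-f^*}{-f^*}\le\epsilon.
\]
\end{theorem}

These two rules fail to give a positive step size only if $\zeta_i=0$ or
$z_i=f^*$. We will see that $x_i$ then minimizes $f$, so the run can end there.

Section~\ref{sec:comparison} describes the earlier proofs and what we take from
them. Section~\ref{sec:prelim} records two elementary facts, and
Section~\ref{sec:analysis} proves all four statements.

\subsection{Comparison to Previous Results}\label{sec:comparison}

An analysis of this method needs two estimates: that $\zeta_i$ is short, and that
$-\zeta_i$ points toward better solutions. The earlier proofs obtain them
separately, and most of the preparation goes into the first.

In \cite{Grimmer}, the problem is lifted to a cone in $\R^{n+2}$, and $\gamma_z$
is identified with $1-\lambda$ for a function $\lambda$ introduced by Renegar.
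The bound $\norm{\zeta_i}\le1/R$ then comes from
\cite[Propositions 2.1 and 3.2]{Renegar}. There $\lambda$ is shown to be
Lipschitz in a seminorm built from the cone, its Euclidean Lipschitz constant is
shown to be the same at every level, and the seminorm is compared with the
Euclidean norm. For the second estimate, \cite{Grimmer} deduces strict
monotonicity of the perspective $\gamma f(x/\gamma)$ from its convexity, and
uses this to evaluate $\gamma_z$ at a rescaled comparison point.

The simplest later treatment we know is through radial duality
\cite{PartI,PartII}. In \cite[Section 4.1]{PartII} the iterates are not
rescaled, and the method is the ordinary subgradient method on one fixed dual
function. The final calculation is then the classical one. It rests on the
convexity of the dual \cite[Proposition 17]{PartI}, on its Lipschitz constant
\cite[Proposition 1 and Lemma 1]{PartII}, and on the correspondence between
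primal and dual solutions. The multiradial methods of \cite{Multi} build on the
same results. For convex $f$ one could shorten the Lipschitz proof by using the
subadditivity of gauges, but it would remain a second argument alongside the one
for progress.

Here the two estimates are the two endpoints of Lemma~\ref{lem:key}, whose proof
is one application of the definition of a subgradient. We need no Lipschitz
property of any function, no conic lift, no monotonicity of the perspective, and
no duality theory. Even the convexity of $\gamma_z$ serves only to guarantee
that the algorithm has a subgradient to choose.

The ingredients have precedents. Lemma~\ref{lem:key} is a form of the standard
fact that subgradients of a gauge lie in the polar set
\cite[Theorem 14.5 and Corollary 23.5.3]{Rockafellar}. Versions of that fact
appear in \cite[Proposition 3.1]{Renegar} for cones and in
\cite[Lemma 1]{Mhammedi} for feasible regions. The rescaled distance in
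Section~\ref{sec:general} is that of \cite[Lemma 3.4]{Grimmer}. Summing its
decrements is the classical subgradient argument \cite{Polyak,Shor}, and the
three step size rules are substituted into the sum much as in \cite{Grimmer}.
Our contribution is the observation that the inequality which gives progress
also gives the norm bound, so that the structural theory of $\gamma_z$ can be
left out.

\section{Preliminaries}\label{sec:prelim}

A convex function on $\R^n$ is continuous on the interior of its domain. Since
$f(0)<0$, it follows that $R>0$ and that the origin is interior to the closed
convex set $\epi f=\{(x,z)\mid f(x)\le z\}$. The number $\gamma_z(x)$ is the
Minkowski gauge of this set at $(x,z)$. Hence $\gamma_z$ is finite and convex,
and line 3 of the algorithm can always be carried out.

Our first fact is that
\begin{equation}\label{eq:ball}
f(y)<0\quad\text{whenever }\norm{y}<R.
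\end{equation}
Indeed, choosing $\theta\in(0,1)$ with $\norm{y/\theta}<R$ gives
$f(y)\le\theta f(y/\theta)+(1-\theta)f(0)<0$. The second fact says what the line
search does (compare \cite[Lemmas 3.1 and 3.2]{Grimmer}).

\begin{lemma}\label{lem:iterates}
Every iterate has $f(x_i)\le z_i<0$ and $\gamma_{z_i}(x_i)=1$. If iteration $i$
stops in line 4, then $f$ is unbounded below on $\{s\tilde x_{i+1}\mid s>0\}$.
\end{lemma}

\begin{proof}
Let $z<0$. With $s=1/\gamma$, Definition~\ref{def:gamma} reads
\[
1/\gamma_z(x)=\sup\{s>0\mid (sx,sz)\in\epi f\}.
\]
If $\gamma_z(x)=0$, then $f(sx)\le sz$ for arbitrarily large $s$, which gives the
last claim. Otherwise the supremum is attained because $\epi f$ is closed, so
$(x,z)/\gamma_z(x)$ is the last point of $\epi f$ on the ray from the origin
through $(x,z)$. Thus every $(x_i,z_i)$, including $(0,f(0))$, has $z_i<0$ and is
the last point of $\epi f$ on its ray. This means that $f(x_i)\le z_i$ and that
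the supremum at $(x_i,z_i)$ equals $1$.
\end{proof}

\section{Analysis of Convergence}\label{sec:analysis}

The next lemma is all that we use about the vectors $\zeta_i$.

\begin{lemma}\label{lem:key}
If $f(y)<0$, then
\begin{equation}\label{eq:key}
\langle\zeta_i,\,tx_i-y\rangle\ge t-1\qquad\text{for }0\le t\le f(y)/z_i.
\end{equation}
In particular, $\norm{\zeta_i}\le1/R$.
\end{lemma}

\begin{proof}
For $0<t\le f(y)/z_i$ we have $f(y)/t\le z_i$, so $\gamma=1/t$ is admissible in
the definition of $\gamma_{z_i}(y/t)$. As $\zeta_i$ is a subgradient at $x_i$ and
$\gamma_{z_i}(x_i)=1$,
\[
1/t\ \ge\ \gamma_{z_i}(y/t)\ \ge\ 1+\langle\zeta_i,\,y/t-x_i\rangle.
\]
Multiplying by $t$ gives \eqref{eq:key}, which extends to $t=0$ by continuity.
There it reads $\langle\zeta_i,y\rangle\le1$. By \eqref{eq:ball} this holds
whenever $\norm{y}<R$, so $\norm{\zeta_i}\le1/R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:general}

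Fix $y\in\hat X$, and put $t_i=\hat f/z_i>0$ and $u_i=t_ix_i-y$. Line 5 of the
algorithm gives $x_{i+1}/z_{i+1}=\tilde x_{i+1}/z_i$, so
$u_{i+1}=u_i-\alpha_it_i\zeta_i$. At its right endpoint, \eqref{eq:key} reads
$\langle\zeta_i,u_i\rangle\ge t_i-1$. Therefore
\[
\norm{u_{i+1}}^2\le\norm{u_i}^2-2\alpha_it_i(t_i-1)
+\alpha_i^2t_i^2\norm{\zeta_i}^2.
\]
Sum over $i\le k$, use $u_0=-y$ and $\norm{u_{k+1}}^2\ge0$, and take the infimum
over $y\in\hat X$:
\begin{equation}\label{eq:sum}
2\sum_{i=0}^k\alpha_it_i(t_i-1)\le
\dist(x_0,\hat X)^2+\sum_{i=0}^k\alpha_i^2t_i^2\norm{\zeta_i}^2.
\end{equation}
Since $\norm{\zeta_i}\le1/R$, dividing by $2\sum_{i\le k}\alpha_it_i$ shows that
$\min_{i\le k}(t_i-1)$ is at most the right side of \eqref{eq:main}. Finally,
$f(x_i)\le z_i<0$ gives
\[
\frac{f(x_i)-\hat f}{-f(x_i)}=\frac{\hat f}{f(x_i)}-1\le t_i-1.
\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{cor:summable}}

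Let $\hat f$ be any negative value of $f$. Since
$\alpha_j\hat f/z_j=|\hat f|\beta_j$, the right side of \eqref{eq:main} tends to
$0$. So for each $\delta>0$ some $i$ has $\hat f/f(x_i)\le1+\delta$, that is,
$f(x_i)\le\hat f/(1+\delta)$. Hence $\inf_if(x_i)\le\hat f$, and the infimum of
all such $\hat f$ is $f^*$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:eps}}\label{sec:eps}

If $\zeta_i=0$, the right endpoint of \eqref{eq:key} gives
$f(y)\ge z_i\ge f(x_i)$ whenever $f(y)<0$. Then $x_i$ is a minimizer and meets
the accuracy target.

Now suppose that none of the iterations $0,\dots,k$ certifies unboundedness or
meets the target. For $i\le k$ we then have $\zeta_i\ne0$, and $f(x_i)\le z_i$
gives
\[
e_i:=\frac{z_i-\hat f}{-\hat f}=1-\frac1{t_i}>\epsilon.
\]
In particular $t_i>1$, so $t_i/\norm{\zeta_i}>R$. Writing
$\eta_i=\alpha_i\norm{\zeta_i}^2$ and $t_i-1=t_ie_i$ turns \eqref{eq:sum} into
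\begin{equation}\label{eq:rate}
\sum_{i=0}^k\frac{t_i^2}{\norm{\zeta_i}^2}\,\eta_i(2e_i-\eta_i)
\le\dist(x_0,\hat X)^2.
\end{equation}
Here $\eta_i=\epsilon/2$, so each term exceeds $\frac34R^2\epsilon^2$. Thus
$k+1<4\dist(x_0,\hat X)^2/(3R^2\epsilon^2)$, and $k$ is smaller than the bound in
the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:polyak}}

No iteration certifies unboundedness, since $f^*$ is finite. If $\zeta_i=0$ or
$z_i=f^*$, then $x_i$ is a minimizer, by Section~\ref{sec:eps} or
Lemma~\ref{lem:iterates} respectively. Suppose that iterations $0,\dots,k$ all
miss the target, and argue as above with $\hat f=f^*$. Now $\eta_i=e_i>\epsilon$,
so each term of \eqref{eq:rate} exceeds $R^2\epsilon^2$. Thus
$k+1<\dist(x_0,X^*)^2/(R^2\epsilon^2)$. \hfill$\square$

\begin{remark}
The summation in Section~\ref{sec:general} is the only calculation that remains,
and the classical bound it usually proves is itself a consequence of
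Theorem~\ref{thm:general}. To see this, let $g$ be convex and $L$-Lipschitz, let
$v\in\R^n$, and run $v_{i+1}=v_i-\beta_i\zeta_i$ from $v_0=0$, with $\beta_i>0$
and $\zeta_i\in\partial g(v_i)$. The classical bound is
\[
\min_{i\le k}g(v_i)-g(v)\le
\frac{\norm{v}^2+L^2\sum_{i\le k}\beta_i^2}{2\sum_{i\le k}\beta_i}.
\]
Replace $g$ by the maximum of its linearizations at $v,v_0,\dots,v_{k+1}$, with
slope $\zeta_i$ at $v_i$, and add a large constant. Then
$g=\max_j(\langle a_j,\cdot\rangle+b_j)$ with $\norm{a_j}\le L$ and $b_j>0$, and
$g$ is positive at these points. Following the radial duality of \cite{PartI},
set $f=\max_j(\langle a_j,\cdot\rangle-1)/b_j$. This function has $R\ge1/L$,
$\gamma_z(x)=|z|\max\{g(x/|z|),0\}$, and $f(w/g(w))=-1/g(w)$ wherever $g(w)>0$.
Hence the pairs $(x_i,z_i)=(v_i,-1)/g(v_i)$ form a run of
Algorithm~\ref{alg:radial} with $\alpha_i=\beta_i/g(v_i)$. Taking
$\hat f=-1/g(v)$ in \eqref{eq:main} and multiplying by $g(v)$ yields the
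classical bound. So every proof of Theorem~\ref{thm:general} also proves that
bound. Ours adds only \eqref{eq:ball} and Lemmas~\ref{lem:iterates}
and~\ref{lem:key} to its textbook proof.
\end{remark}

\end{document}
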